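# A Fixed-Parameter Strongly Polynomial Decomposition Method for Combinatorial Linear Programs with Arbitrary Linking Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the linear program with integer data

$$\text{Maximize } c^Tx \ \text{ subject to } Ax=a,\ Bx=b,\ x\ge 0,$$

where $A$ is an arbitrary $m\times n$ matrix and $B$ is a $k\times n$ matrix with entries of absolute value at most $\Delta$. We give a deterministic decomposition method that solves this program and its dual in

$$m^{O(m)}\,(n+k+\log\Delta)^{O(1)}$$

arithmetic operations on numbers of polynomial length. The bound does not involve the entries of $A$, $a$, $b$ and $c$, and the degree of the polynomial does not depend on $m$. When $\log\Delta$ is polynomial in $n$, the method is strongly polynomial for $m=O(\log n/\log\log n)$; the earlier general result required constant $m$. The block may also be any polytope with short rational vertices given by a pricing oracle. A randomized version has expected cost $2^{O(\sqrt{m\log m})}(n+k+\log\Delta)^{O(\log m)}$.

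## 1. Introduction.

This paper shows that decomposition can confine the numerical difficulty of a linear program to a master problem whose dimension is governed by the linking constraints. Let $A$ be $m\times n$ and $B$ be $k\times n$. We consider the pair

$$\begin{array}{lll}\mathcal P^* & \text{Maximize } c^Tx & \text{subject to } Ax=a,\ Bx=b,\ x\ge0.\\ \mathcal D^* & \text{Minimize } a^Tw+b^Ty & \text{subject to } A^Tw+B^Ty\ge c.\end{array}$$

Horizontal decomposition [11] prices out the $m$ linking rows of $\mathcal P^*$. Vertical decomposition [2] fixes the $m$ linking variables of $\mathcal D^*$.

Kojima, Megiddo, Mizuno and Shindoh [17] smoothed both decompositions with a logarithmic barrier and bounded the number of Newton steps in $w$. The steps needed for an exact solution are bounded in terms of the input size of all the data. They also found that a decomposed step costs about as much as an undecomposed one. This raises the question of what one provably gains from having few linking constraints and an easy block.

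We answer it for strong polynomiality, where the number of operations must not depend on the magnitude of the data. Two extreme cases are classical. If $A$ is absent and $B$ has small entries, Tardos's algorithm [22] applies. If $B$ is absent, $\mathcal D^*$ has $m$ variables and can be solved in $f(m)\,n$ operations [19], with $f(m)=m^{O(m)}$ [4, 5]. We prove a single bound that covers both cases and their combination.

We work with the more general problem

$$\mathcal P(Q)\qquad \text{Maximize } c^Tx\ \text{ subject to } Ax=a,\ x\in Q,$$

under the following assumptions.

(A) $Q\subset R^n$ is a nonempty polytope whose vertices are rational, with encoding length at most a known number $\varphi$.

(B) A pricing oracle maximizes any given rational linear function over $Q$.

(C) $A$, $a$ and $c$ are rational and otherwise arbitrary. We take $m\ge2$, adding zero rows if necessary.

An *operation* is an addition, subtraction, multiplication, division, comparison or oracle call. We show the following.

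(a) $\mathcal P(Q)$ and its Lagrangian dual can be solved exactly and deterministically in $m^{O(m)}(n\varphi)^{O(1)}$ operations on numbers of polynomial length. The number of master problems is polynomial in $n$, $m$ and $\varphi$ (Theorem 6.4).

(b) They can also be solved in an expected number $2^{O(\sqrt{m\log m})}(n\varphi)^{O(\log m)}$ of operations (Theorem 6.5).

(c) Both bounds hold for $\mathcal P^*$ and $\mathcal D^*$ with integer data, with $n+k+\log\Delta$ in place of $n\varphi$, where $\Delta$ bounds the entries of $B$. Here $b$ is arbitrary and no boundedness is assumed (Theorem 7.1).

Examples are network flows and fractional multicommodity flows with $m$ arbitrary side constraints, and linear optimization over a matching polytope with $m$ arbitrary budget constraints.

The closest earlier results are those of Norton, Plotkin and Tardos [20] and Cohen and Megiddo [8]. They use multidimensional parametric search, which nests one search for each linking constraint. This is strongly polynomial for constant $m$, but the degree of the polynomial grows with $m$. The growth can be avoided when the block has a suitable parallel algorithm of polylogarithmic depth; Cslovjecsek et al. [9] use this for programs with many small blocks. No such algorithm is known for Tardos's class, and (B) does not provide one. Interior-point bounds that are independent of $a$, $b$ and $c$ depend instead on a condition measure of the whole matrix [23], or on the straight line complexity of the central path [10]. To our knowledge, no bound of the form $f(m)$ times a fixed polynomial was known in the generality of (a) or (c). In one respect [20] is more general: it allows constant numbers of arbitrary rows and arbitrary columns together, while we allow one or the other.

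The method has two parts. In Section 3 we combine price vectors by taking centerpoints, recursively, so that the set of profitable columns shrinks very quickly. Only $O(m^2\log(nm\varphi))$ price vectors are on the recursion stack at any time. Their arrangement therefore has few enough cells that each cell can be treated separately. In Sections 4 and 5 we generate columns for a single cell, measuring progress first by volume and then by the dimension of a face of $Q$. Section 6 assembles the algorithms, Section 7 derives (c), and Section 8 states what remains open.

Several ingredients come from elsewhere. Solving a linear program on a net of its constraints is Clarkson's idea [6]. The recursion is modeled on Schapire's first boosting algorithm [21]. Iterated Radon points appear in [7], and Helly-type aggregation of hypotheses appears in [3]. Arbitrary objectives are handled by the preprocessing of Frank and Tardos [13].

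## 2. Notation and Tools.

Logarithms have base 2. Let $d=m+1$ and $N=n+m+\varphi$. For $u=(w,\theta)\in R^{d}$, let

$$\ell_u(x)=c^Tx-w^T(Ax-a)-\theta,\qquad V(u)=\{x\in R^n:\ell_u(x)>0\}.$$

Thus $V(u)$ is the set of columns that are profitable at the prices $u$. We treat two versions of the method together, with the following parameters.

| version | $j$ | $T$ | $\Pi x$ | $\Omega$ |
|---|---|---|---|---|
| deterministic | $d+1$ | $(d+1)^2$ | $(Ax,\ c^Tx)$ | $d^dN$ |
| randomized | $2$ | $d+2$ | $x$ | $N^{\log d}$ |

In both versions,

$$\beta=3(d+1),\qquad \rho=\frac1{2\beta^2},\qquad \binom Tj\le\beta^j .$$

A rational number, vector or inequality is *short* if its encoding length is $N^{O(1)}$. A polytope is *tractable* if it is defined by short inequalities and short points can be separated from it in $\Omega^{O(1)}$ operations. All implied constants are absolute. The width of an affine function on a set is its maximum minus its minimum.

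We use three published results.

**Fact 2.1** ([14], Chapter 6). *For rational polytopes, bounds on the encoding length of vertices and of defining inequalities are polynomially related. Given such a bound, separation and optimization (finding an optimal vertex or reporting emptiness) reduce to each other in oracle-polynomial time.*

**Fact 2.2** ([13], Section 3). *Let $v\in R^n$ be rational and nonzero, and let $M\ge2$ be an integer. With $(n\log M)^{O(1)}$ operations on numbers of polynomial length, one can write $v=\sum_{i=1}^q\gamma_iv_i$ with $q\le n$. Here $\gamma_i>0$, the $v_i$ are nonzero integer vectors of encoding length polynomial in $n$ and $\log M$, and $M\|v_i\|_\infty\gamma_i\le\gamma_{i-1}$ for $i\ge2$.*

**Fact 2.3.** *A linear program with $d$ variables and $M$ inequalities can be solved, with basic primal and dual solutions, in $d^{O(d)}M$ operations [5]. It can also be solved in an expected number $2^{O(\sqrt{d\log d})}M^{O(1)}$ of operations [6, 16, 18]. The numbers that occur have polynomial length.*

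Fact 2.2 will be used in the following form.

**Lemma 2.4.** *Within the bounds of Fact 2.2, one can write $v=\sum_{i=1}^q\alpha_i\bar v_i$, with $\alpha_i\ge0$ and with integer vectors $\bar v_i$ of encoding length polynomial in $n$ and $\log M$, so that the following holds. For every integer vector $z$ with $\|z\|_1<M$, the number $z^T\bar v_q$ has the sign of $z^Tv$, and every $z^T\bar v_i$ has this sign or is zero.*

*Proof:* Put $M_i=M\|v_i\|_\infty$, $\bar v_0=0$ and $\bar v_i=M_i\bar v_{i-1}+v_i$. Put $\alpha_i=\gamma_i-M_{i+1}\gamma_{i+1}$ for $i<q$, and $\alpha_q=\gamma_q>0$. Then $v=\sum\alpha_i\bar v_i$. Since $|z^Tv_i|<M_i$, once one of the integers $z^T\bar v_i$ is nonzero, all later ones have its sign. ∎

The difference of two vertices of a tractable polytope is a multiple of a short integer vector. For a suitable short $M$, the vectors $v$ and $\bar v_q$ therefore have the same optimal vertices. Hence, as in [13], *any rational linear function can be maximized over a tractable polytope in $\Omega^{O(1)}$ operations.*

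The next lemma is the barycentric spanner of [1]. Its proof is in the Appendix.

**Lemma 2.5.** *Let $P$ be a nonempty tractable polytope and $\Psi$ a rational linear map with at most $N$ rows. Put $r=\dim\Psi P$. In $\Omega^{O(1)}$ operations one can find vertices $p_0,\dots,p_r$ of $P$ with affinely independent images such that the barycentric coordinates $\lambda_i(x)$ of $\Psi x$ with respect to $\Psi p_0,\dots,\Psi p_r$ satisfy $|\lambda_i(x)|\le2$ on $P$.*

We call these vertices a *spanner* of $(P,\Psi)$ and write $\lambda=(\lambda_1,\dots,\lambda_r)$. When $\Psi$ is the identity, let $\operatorname{cen}P$ be their average. It is a short point. Every affine function $s$ that is nonnegative on $P$ satisfies

$$\max_P s\le C\,s(\operatorname{cen}P),\qquad C=2(n+1). \tag{1}$$

A face $F$ of $Q$ is always stored as a list of affinely independent vertices of $Q$ that span it. All faces are then tractable, with one common bound on the length of their descriptions.

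We also use an elementary estimate. Let $K$ be a convex body of dimension $r\geq 1$ and $g$ a nonconstant affine function on it. If $J$ is an interval of length at most $\eta$ times the width of $g$ on $K$, then

$$\operatorname{vol}\{x\in K:g(x)\in J\}\le r\eta\operatorname{vol}K. \tag{2}$$

Indeed, $K$ contains the two cones that join any level section of $g$ to a maximizer and a minimizer of $g$. So each section has volume at most $r\operatorname{vol}K$ divided by the thickness of $K$ in the normal direction.

## 3. Amplification by Centerpoints.

For a finite set $R\subset Q$, consider the master problem

$$\mathcal M(R)\qquad\text{Minimize }\theta\ \text{ subject to } w\in W,\ \ \ell_{(w,\theta)}(x)\le0\ \ (x\in R_0\cup R).$$

It is used in two phases.

- In Phase 1 we take $c=0$, $W=[-1,1]^m$, and let $R_0$ consist of one vertex of $Q$. By duality, the optimal value is the maximum of $-\|Ax-a\|_1$ over $\operatorname{conv}(R_0\cup R)$.
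- In Phase 2 we take $W=R^m$, and $R_0$ is a set of short points of $Q$ whose convex hull meets $\{Ax=a\}$. The optimal value is the maximum of $c^Tx$ on that part of $\operatorname{conv}(R_0\cup R)$ where $Ax=a$.

Fix a phase. Let $\theta^*$ be the optimal value when $R$ contains all vertices of $Q$. Call $u=(w,\theta)$ *admissible* if $w\in W$ and $\theta\le\theta^*$. Optimal solutions of master problems are admissible, and so are their convex combinations. Our aim is an admissible $u$ with $V(u)\cap Q=\emptyset$.

**Lemma 3.1.** *Given $u_1,\dots,u_T\in R^d$, one can compute in $\Omega^{O(1)}$ operations a convex combination $\bar u$ of them such that every point of $V(\bar u)$ lies in at least $j$ of the sets $V(u_t)$. The encoding length of $\bar u$ is at most $d^{O(1)}$ times the largest encoding length of the $u_t$.*

The point $\bar u$ is a centerpoint in the deterministic version and a Radon point in the randomized version. The details are in the Appendix.

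A *size function* $\phi$ assigns a number in $[0,1]$ to each finite Boolean combination of sets $V(u)$, and is monotone and subadditive. A *history* $H$ is a list of *groups*, each consisting of fewer than $T$ admissible points. A *test set* of $H$ is obtained by choosing at most $j-1$ entries from each group and intersecting their sets $V(u)$. The empty choice gives $R^n$.

Let $\Phi$ be a family of size functions. We say that $u$ is *$(\varrho,\delta)$-good for $H$* if

$$\phi(S\cap V(u))\le\varrho\,\phi(S)+\delta\quad\text{for every test set $S$ of $H$ and every }\phi\in\Phi.$$

Suppose that a routine $\mathrm{Weak}(H)$ returns an admissible $(\rho,\delta_0)$-good point for $H$.

**Algorithm 3.2.** $\mathrm{Amplify}(i,H)$.

Step 0: If $i=0$, return $\mathrm{Weak}(H)$.

Step 1: For $t=1,\dots,T$, let $H_t$ be $H$ with the group $(u_1,\dots,u_{t-1})$ appended, and compute $u_t=\mathrm{Amplify}(i-1,H_t)$.

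Step 2: Return the point $\bar u$ of Lemma 3.1.

**Theorem 3.3.** *Let $\kappa\ge2$ be an integer, $L=\lceil\log_j\kappa\rceil$ and $0\le\delta_0\le2^{-\kappa-1}(2\beta^j)^{-L}$. Then $\mathrm{Amplify}(L,\emptyset)$ calls Weak $T^L$ times, each time on a history with $L$ groups. It returns an admissible $u$ with $\phi(V(u))<2^{-\kappa}$ for every $\phi\in\Phi$.*

*Proof:* Put

$$\rho_i=\beta^{-2}2^{-j^i},\qquad \delta_i=(2\beta^j)^i\delta_0 .$$

We show by induction that $\mathrm{Amplify}(i,H)$ is $(\rho_i,\delta_i)$-good for $H$. This holds for $i=0$ since $\rho_0=\rho$.

Consider a call at level $i+1$, a test set $S$ of $H$, and indices $t_1<\dots<t_j$. Let $S_0=S$ and $S_h=S_{h-1}\cap V(u_{t_h})$. The set $S_{h-1}$ uses $h-1\le j-1$ entries of the new group, all preceding $u_{t_h}$. It is therefore a test set of $H_{t_h}$, and

$$\phi(S_h)\le\rho_i\phi(S_{h-1})+\delta_i .$$

Hence $\phi(S_j)\le\rho_i^j\phi(S)+2\delta_i$. By Lemma 3.1, $S\cap V(\bar u)$ is covered by at most $\beta^j$ such sets $S_j$. Thus

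$$\phi(S\cap V(\bar u))\le(\beta\rho_i)^j\phi(S)+2\beta^j\delta_i\le\rho_{i+1}\phi(S)+\delta_{i+1},$$

where we used $j\ge2$. At level $L$, the choice $S=R^n$ gives $\phi(V(u))\le\beta^{-2}2^{-\kappa}+2^{-\kappa-1}<2^{-\kappa}$. ∎

We next define the *pieces* of a history. In the randomized version they are the test sets themselves. In the deterministic version there are too many test sets, and we use cells instead: the pieces are the nonempty sets obtained by prescribing $\ell_u>0$ or $\ell_u\le0$ for every entry $u$ of the history. In both versions, every test set is a disjoint union of pieces.

**Lemma 3.4.** *Let $\kappa=N^{O(1)}$ and $L=\lceil\log_j\kappa\rceil$, and let $H$ have $L$ groups.*

(i) *$T^L=\Omega^{O(1)}$. In the deterministic version, $T^L\le(j\kappa)^2$.*

(ii) *Each piece is defined by $D\le TL$ strict or weak inequalities. If their linear parts span a space of dimension $r$, then a set with $D+2r+1$ elements has $\Omega^{O(1)}$ subsets of size at most $r+1$.*

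(iii) *There are $\Omega^{O(1)}$ pieces, and they can be listed in $\Omega^{O(1)}$ operations.*

*Proof:* Part (i) is immediate. Note that $L\le1+\log\kappa$.

In the randomized version, $r\le D\le L$ and $2^{3L+1}=N^{O(1)}$. There are at most $T^L$ test sets.

In the deterministic version, all linear parts lie in the span of $c$ and the rows of $A$, so $r\le d$. Moreover,

$$L^d\le d!\,e^L\le d^dN^{O(1)}. \tag{3}$$

Hence $(TL+2d+2)^{d+1}=\Omega^{O(1)}$, which gives (ii). The pieces correspond to sign patterns of $D$ affine functions on $R^r$, of which there are at most $(D+1)^r$. To list them, insert the inequalities one at a time and discard empty sets. Each emptiness test is a linear program with $r+1$ variables and at most $D+1$ constraints, and by (ii) it can be solved by enumerating bases. ∎

Inequality (3) is the reason that the exponent in our deterministic bound does not depend on $m$.

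## 4. Columns for One Piece.

The inequalities of a piece have arbitrary coefficients, so optimizing over its intersection with $Q$ is a problem of the kind we are trying to solve. We replace that intersection by a tractable polytope. In this section and the next, $F$ is a nonempty face of $Q$ and $\sigma$ is a piece as in Lemma 3.4.

**Lemma 4.1.** *Let $\delta\in(0,1)$ be short. In $\Omega^{O(1)}$ operations one can construct a tractable polytope $P$, possibly empty, such that*

$$F\cap\sigma\ \subseteq\ P\ \subseteq\ F\cap\bigl(\sigma+\delta(F-F)\bigr).$$

*Proof:* Let the rows of $\Psi$ be a basis of the linear parts of the inequalities of $\sigma$. Take a spanner $p_0,\dots,p_r$ of $(F,\Psi)$, with coordinates $\lambda$. If $r=0$, then $F\cap\sigma$ is $F$ or empty, and we take it as $P$. Otherwise let

$$\Sigma=\Bigl\{\xi\in R^r:\ p_0+\sum_{i=1}^r\xi_i(p_i-p_0)\in\sigma\Bigr\}.$$

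A point $x\in\operatorname{aff}F$ belongs to $\sigma$ exactly when $\lambda(x)\in\Sigma$. If $\Sigma$ is empty, take $P=\emptyset$. Otherwise its closure $\bar\Sigma$ is obtained by making all inequalities weak. By Lemma 3.4 (ii), we can test emptiness and list the vertices of $\bar\Sigma\cap[-2,2]^r$ exactly.

Put $\eta=\delta/(5r)$. By bisection, round each of these vertices to a short point within $\eta$ in the maximum norm. Let $Z$ be the convex hull of the rounded points.

We also need a short affine map $\tilde\lambda$ with $\|\tilde\lambda-\lambda\|_\infty\le\eta$ on $F$. Take a spanner of $F$ for the identity map, round the values of $\lambda$ at its points to within $\eta/C$, and interpolate. Define

$$P=\{x\in F:\ \tilde\lambda(x)\in Z+[-2\eta,2\eta]^r\}.$$

The sum on the right has short vertices, and we can optimize over it by enumeration. So $P$ is tractable by Fact 2.1.

If $x\in F\cap\sigma$, then $\lambda(x)$ is within $\eta$ of $Z$, so $x\in P$. If $x\in P$, then $\lambda(x)$ is within $4\eta$ of $\bar\Sigma$, and hence within $5\eta$ of some $\xi\in\Sigma$. The point

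$$x'=x+\sum_{i=1}^r(\xi_i-\lambda_i(x))(p_i-p_0)$$

has $\lambda(x')=\xi$. Thus $x'\in\sigma$, and $x-x'\in\delta(F-F)$. ∎

The vertices of $\bar\Sigma\cap[-2,2]^r$ are computed before anything is rounded. Rounding the inequalities separately could move the apex of a narrow wedge by a large distance.

For each face $F$, define a size function by

$$\mu_F(S)=\frac{\operatorname{vol}\Pi(F\cap S)}{\operatorname{vol}\Pi F}.$$

Volumes are taken in the affine hull of $\Pi F$, with counting measure in dimension zero. Every $\ell_u(x)$ is an affine function of $\Pi x$, so $\mu_F$ is additive on the sets we consider.

**Theorem 4.2.** *Let $\delta\in(0,1)$ be short. In $\Omega^{O(1)}$ operations one can compute a set $R$ of short points of $F$ such that every $u$ with $V(u)\cap R=\emptyset$ satisfies*

$$\mu_F(\sigma\cap V(u))\le\rho\,\mu_F(\sigma)+2nTL\,\delta .$$

*In the randomized version the set has this property with probability at least $1-2^{-\nu}$, for any prescribed $\nu=N^{O(1)}$.*

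*Proof:* Take $P$ from Lemma 4.1. Let $x\in P\setminus\sigma$, and choose $x'\in\sigma$ with $x-x'\in\delta(F-F)$. One of the affine functions $g$ defining $\sigma$ is positive at exactly one of $x$ and $x'$. So $g$ is nonconstant on $F$, and $|g(x)|$ is at most $\delta$ times its width on $F$. By (2),

$$\operatorname{vol}\Pi P\le(\mu_F(\sigma)+2nTL\,\delta)\operatorname{vol}\Pi F. \tag{4}$$

If $P$ is empty or $\dim\Pi P<\dim\Pi F$, then $\mu_F(\sigma)=0$ and we take $R=\emptyset$. Otherwise, by (4), it suffices to find $R\subset P$ such that

$$V(u)\cap R=\emptyset\ \Longrightarrow\ \operatorname{vol}\Pi(P\cap V(u))\le\rho\operatorname{vol}\Pi P. \tag{5}$$

Take a spanner of $(P,\Pi)$, with coordinates $\lambda\in R^r$. If $r=0$, one vertex suffices. Otherwise $\lambda(P)$ contains $0$ and the unit vectors, and lies in $[-2,2]^r$.

*Deterministic version.* Here $r\le d$. Let $M=2d^2/\rho$. For every integer vector $g$ with $\|g\|_\infty\le M$, put into $R$ a vertex $x_g$ of $P$ that maximizes $g^T\lambda(x)$. Then $|R|=d^{O(d)}$.

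Suppose $V(u)\cap R=\emptyset$. If $\ell_u$ is constant on $P$, then (5) is clear. Otherwise, after positive scaling, $\ell_u=h^T\lambda+h_0$ on $P$ with $\|h\|_\infty=M$. Its width on $P$ is at least $M$. Let $g$ be a nearest integer vector to $h$. Then $|(g-h)^T\lambda|\le r$ on $P$, so

$$\max_P\ell_u\le\ell_u(x_g)+2r\le2r .$$

By (2), the relative volume in (5) is at most $2r^2/M\le\rho$.

*Randomized version.* The sampler of [12] uses polynomially many membership tests to produce a short random point of $P$ whose distribution differs from the uniform one by at most $\rho/2$ on every halfspace. Draw $N^{O(1)}$ independent points. By the $\epsilon$-net theorem [15], with probability at least $1-2^{-\nu}$ they meet every halfspace of probability at least $\rho/2$. This gives (5). ∎

## 5. Cores of Faces.

Volume alone cannot give an exact solution, because a cap of arbitrarily small volume may contain a vertex. We now construct a second size function, which has finitely many values.

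Fix facet inequalities $s_i(x)\ge0$ which, together with the equations of $\operatorname{aff}Q$, define $Q$. They are used only in the analysis. By Fact 2.1 we can compute from $n$ and $\varphi$ a short integer $\Gamma\geq 1$ such that

$$s_i(p)\le\Gamma s_i(q)\quad\text{for all $i$ and all vertices $p,q$ of $Q$ with }s_i(q)>0. \tag{6}$$

Put $\epsilon_h=(4C^2\Gamma)^{-h}$ for $0\le h\le n$. These numbers are short. The *core* of a face $F$ of dimension $h$ is

$$F^\circ=\{x:\ x+\epsilon_h(F-F)\subseteq F\}.$$

The core of a vertex is the vertex itself.

**Lemma 5.1.** *Let $h=\dim F\ge1$. In $\Omega^{O(1)}$ operations one can compute a proper face $F'$ of $F$, possibly empty, with the following property. If $\sigma\cap F^\circ=\emptyset$, then $F'$ contains every face $G$ of $F$ with $\sigma\cap G^\circ\ne\emptyset$.*

*Proof:* Take $P$ from Lemma 4.1 with $\delta=\epsilon_h$. If $P$ is empty, then $\sigma$ misses $F$, and we return $F'=\emptyset$. Otherwise let $\bar x=\operatorname{cen}P$ and $f=\operatorname{cen}F$. If $\bar x=f$, return $F'=\emptyset$. Otherwise let $p$ be the last point of $F$ on the ray from $f$ through $\bar x$, so that

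$$\bar x=(1-\tau)p+\tau f,\qquad 0\le\tau<1.$$

Return the smallest face $F'$ containing $p$. Its affine hull is that of the tractable polytope $F\cap(2p-F)$, so Lemma 2.5 lets us compute it and store it by vertices.

Now assume $\sigma\cap F^\circ=\emptyset$, and write $\hat s_i=\max_Fs_i$. We first show that

$$s_i(\bar x)<2\epsilon_h\hat s_i\quad\text{for some } i. \tag{7}$$

If not, then $\bar x+2\epsilon_h(F-F)\subseteq F$. Lemma 4.1 gives a point of $\sigma$ in $\bar x+\epsilon_h(F-F)$. That point lies in $F^\circ$, a contradiction.

For the index in (7), inequality (1) gives $s_i(f)\ge\hat s_i/C>2\epsilon_h\hat s_i$. Hence $\bar x\ne f$. Also $s_i(\bar x)\ge\tau s_i(f)$, so $\tau<2C\epsilon_h$.

Let $G$ be a face of $F$ and $x\in\sigma\cap G^\circ$. Then $G\neq F$ and $x\in P$. Suppose $G\not\subseteq F'$. Then some $s_l$ vanishes at $p$ but not on all of $G$. Applying (1) to $P$, we obtain

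$$s_l(x)\le Cs_l(\bar x)=C\tau s_l(f)\le2C^2\epsilon_h\hat s_l. \tag{8}$$

On the other hand, with $\epsilon=\epsilon_{\dim G}\ge\epsilon_{h-1}$, the definition of $G^\circ$ and (6) give

$$s_l(x)\ge\min_Gs_l+\epsilon\bigl(\max_Gs_l-\min_Gs_l\bigr)\ge\epsilon\max_Gs_l\ge\frac{\epsilon_{h-1}\hat s_l}{\Gamma}=4C^2\epsilon_h\hat s_l .$$

Since $\hat s_l>0$, this contradicts (8). ∎

The procedure does not decide whether $\sigma$ meets $F^\circ$, and we shall not need to know.

**Theorem 5.2.** *In $\Omega^{O(1)}$ operations one can compute a chain of at most $n+1$ nonempty faces of $Q$ with the following property. If $\sigma$ meets any core, then the chain has a member $F$ such that $\sigma\cap F^\circ\neq\emptyset$ and $F$ contains every face whose core meets $\sigma$.*

*Proof:* Start with $Q$ and apply Lemma 5.1 repeatedly, until a vertex or the empty face is reached. Let $\mathcal G$ be the family of faces whose cores meet $\sigma$, and assume it is nonempty.

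The first member $Q$ contains all faces in $\mathcal G$. Suppose that a member $F$ contains all of them but is not itself in $\mathcal G$. Then $F$ is not a vertex, and by Lemma 5.1 the next member also contains all of them. The dimension decreases at each step, so we reach a member of $\mathcal G$ that contains all faces in $\mathcal G$. ∎

Define

$$\psi(S)=\max\{\rho^{\,n-\dim F}:\ F\text{ is a face of $Q$ with } S\cap F^\circ\ne\emptyset\},$$

with $\psi(S)=0$ if $S$ meets no core. The value of $\psi$ on a finite union is the maximum of its values on the parts. In particular, $\psi$ is a size function.

**Corollary 5.3.** *If $V(u)$ misses the core of every face in the chain of $\sigma$, then $\psi(\sigma\cap V(u))\le\rho\,\psi(\sigma)$.*

*Proof:* We may assume that $\sigma$ meets a core. Let $F$ be the face of Theorem 5.2. Then $\psi(\sigma)=\rho^{\,n-\dim F}$, and every face whose core meets $\sigma\cap V(u)$ is a proper face of $F$. ∎

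## 6. Conceptual Algorithms.

We apply Theorem 3.3 twice. Algorithm 6.1 makes the cores of a given list $\mathcal F$ of faces unprofitable. Algorithm 6.2 uses it to make all of $Q$ unprofitable.

**Algorithm 6.1.** The input is a list $\mathcal F$ of $\Omega^{O(1)}$ nonempty faces.

Step 0: Let $\kappa=1+\lceil n\log(1/\epsilon_n)\rceil$, $L=\lceil\log_j\kappa\rceil$ and $\delta_0=2^{-\kappa-1}(2\beta^j)^{-L}$.

Step 1: Define $\mathrm{Weak}(H)$ as follows. Let $q$ be the number of pieces of $H$. For every $F\in\mathcal F$ and every piece, compute the set of Theorem 4.2 with $\delta=\delta_0/(2nTLq)$. Let $R$ be the union of these sets, and return a basic optimal solution of $\mathcal M(R)$.

Step 2: Return $\mathrm{Amplify}(L,\emptyset)$.

**Algorithm 6.2.**

Step 0: Let $\kappa=\lceil n\log(1/\rho)\rceil$ and $L=\lceil\log_j\kappa\rceil$.

Step 1: Define $\mathrm{Weak}(H)$ as follows. Compute the chain of Theorem 5.2 for every piece of $H$. Let $\mathcal F$ be the union of these chains, and return the output of Algorithm 6.1 for $\mathcal F$.

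Step 2: Return $\mathrm{Amplify}(L,\emptyset)$.

Each call of Algorithm 6.1 starts its own recursion with an empty history. Both values of $\kappa$ are $N^{O(1)}$, and all the tolerances are short.

**Lemma 6.3.** *Suppose that every set computed by Theorem 4.2 has the property stated there, as it always does in the deterministic version.*

(i) *Algorithm 6.1 returns an admissible $u$ with $V(u)\cap F^\circ=\emptyset$ for every $F\in\mathcal F$.*

(ii) *Algorithm 6.2 returns an admissible $u$ with $V(u)\cap Q=\emptyset$.*

*Proof:* (i) Sum the inequality of Theorem 4.2 over the pieces that make up a test set. This shows that Weak is $(\rho,\delta_0)$-good for $\Phi=\{\mu_F:F\in\mathcal F\}$. Theorem 3.3 gives

$$\mu_F(V(u))<2^{-\kappa}\le\epsilon_n^n/2\qquad(F\in\mathcal F).$$

Suppose $x\in F^\circ\cap V(u)$. The set $x+\epsilon_n(F-F)$ lies in $F$. Its image under $\Pi$ is symmetric about $\Pi x$ and contains a translate of $\epsilon_n\Pi F$. Since $\ell_u(x)>0$, at least half of the volume of this image comes from $V(u)$. Thus $\mu_F(V(u))\ge\epsilon_n^n/2$, a contradiction.

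(ii) By (i) and Corollary 5.3, the output $u'$ of Weak satisfies $\psi(\sigma\cap V(u'))\le\rho\psi(\sigma)$ for every piece $\sigma$. Taking maxima extends this to test sets, so Weak is $(\rho,0)$-good for $\Phi=\{\psi\}$. Theorem 3.3 gives $\psi(V(u))<\rho^n$, which forces $\psi(V(u))=0$. Hence $V(u)$ contains no vertex of $Q$, and $\ell_u\le0$ on $Q$. ∎

**Theorem 6.4.** *Assume (A), (B) and (C). There is a deterministic algorithm that either shows $\mathcal P(Q)$ to be infeasible, or finds an optimal solution $x^*$ and a vector $w^*$ with*

$$c^Tx^*=\max_{x\in Q}\{c^Tx-(w^*)^T(Ax-a)\}.$$

*It has the following properties.*

(i) *It uses $m^{O(m)}(n\varphi)^{O(1)}$ operations and solves $N^{O(1)}$ master problems.*

(ii) *It calls the oracle only on vectors of encoding length $N^{O(1)}$.*

(iii) *Every number that occurs has length polynomial in $N$ and the encoding length of $(A,a,c)$.*

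*Proof:* In each phase, run Algorithm 6.2 and let $u=(w,\theta)$ be its output. Let $R$ be the set of all columns generated in the phase, and let $\theta_R$ be the optimal value of $\mathcal M(R)$. The point $u$ is a convex combination of optimal solutions of master problems whose columns lie in $R$. Together with Lemma 6.3 (ii), this gives

$$\theta\le\theta_R\le\theta^*\le\theta .$$

So the optimal multipliers of $\mathcal M(R)$ express an optimal primal solution of the phase as a convex combination of columns. If $\theta^*<0$ in Phase 1, then $\mathcal P(Q)$ is infeasible. Otherwise the columns of Phase 1 supply the set $R_0$ of Phase 2, which yields $x^*$ and $w^*=w$.

By Lemma 3.4 (i), each of the two recursions makes $N^{O(1)}$ calls. Hence the number of master problems is $N^{O(1)}$. Lemmas 3.1 and 3.4, Theorems 4.2 and 5.2, and Fact 2.3 bound all the work by $\Omega^{O(1)}=m^{O(m)}(n\varphi)^{O(1)}$. This proves (i).

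The oracle is used only through Fact 2.1, after the objective has been made short by Lemma 2.4. This proves (ii).

For (iii), note first that the lengths of the short objects do not accumulate. Faces are stored by vertices of $Q$. Each polytope $P$, center and column is obtained from a stored face and a prescribed tolerance by a bounded number of constructions. In particular, the length of a column does not depend on the lengths of the points in the history.

Every basic solution of a master problem therefore has polynomial length. Each level of a recursion multiplies the length by at most $d^{O(1)}$, by Lemma 3.1. Since $j=d+1$, the $L$ levels multiply it by $d^{O(L)}\le(j\kappa)^{O(1)}$, and there are only two nested recursions. All other numbers arise from these by Gaussian elimination and the algorithms of Facts 2.1–2.3. ∎

**Theorem 6.5.** *Assume (A), (B) and (C). The output of Theorem 6.4 can be computed, without error, by a randomized algorithm whose expected number of operations is $2^{O(\sqrt{m\log m})}(n\varphi)^{O(\log m)}$. Apart from solving master problems in $m+1$ variables, its expected work is $N^{O(\log m)}$. The numbers have length at most $N^{O(\log m)}$ times a polynomial in the encoding length of $(A,a,c)$.*

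*Proof:* Use the randomized version. A run of Algorithm 6.2 computes $\Omega^{O(1)}$ sets by Theorem 4.2. Choose $\nu$ so that all of them have the required property with probability at least $1/2$.

The output is admissible whatever the samples are. We check $V(u)\cap Q=\emptyset$ by one optimization over $Q$, and repeat the run if the check fails. The rest of the proof of Theorem 6.4 applies, with $\Omega=N^{\log d}$, the second bound of Fact 2.3, and $d^{O(L)}=N^{O(\log d)}$. ∎

## 7. Arbitrary Right-Hand Sides and Vertical Decomposition.

The block $Q(b)=\{x:Bx=b,\ x\ge0\}$ of $\mathcal P^*$ may be unbounded, and its vertices need not be short. We remove both difficulties by moving the large numbers into the linking matrix, where their size does not affect the operation count.

**Theorem 7.1.** *Let $A,B,a,b,c$ be integer, let $m\ge2$, and let the entries of $B$ have absolute value at most $\Delta\ge2$. One can decide the feasibility of $\mathcal P^*$ and of $\mathcal D^*$, and find optimal solutions of both when they exist, deterministically in*

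$$m^{O(m)}(n+k+\log\Delta)^{O(1)}$$

*arithmetic operations and comparisons on numbers of polynomial length. The same can be done in an expected number $2^{O(\sqrt{m\log m})}(n+k+\log\Delta)^{O(\log m)}$ of operations on numbers of quasi-polynomial length.*

*Proof:* By Gaussian elimination we may assume that $B$ has full row rank, unless $Bx=b$ is inconsistent and $\mathcal P^*$ is infeasible. Let $M=(k\Delta+2)^{k+1}$. For every basis $B_J$ of $B$, the rows of the adjugate of $B_J$ are integer vectors of $1$-norm less than $M$. Apply Lemma 2.4 to $b$ and write

$$b=\sum_{i=1}^q\alpha_ib_i,\qquad\alpha_i\ge0,$$

with $q=0$ if $b=0$. By that lemma, $B_J^{-1}b\ge0$ implies $B_J^{-1}b_i\ge0$ for every $i$. So each vertex of $Q(b)$ has the form $\sum\alpha_ix_i$, where $x_i$ is a vertex of $Q(b_i)$.

Put $b_0=0$. By Cramer's rule, the coordinates of the vertices of all the $Q(b_i)$ are bounded by an integer $U\ge1$ of length polynomial in $n$, $k$ and $\log\Delta$. Let $E\ge1$ bound the absolute values of the entries of $A,B,a,b$, and put $K=(nE+1)^n$. Then $K$ exceeds every coordinate of every basic solution of $\mathcal P^*$. Define

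$$\hat Q=\{(x_0,\dots,x_q):\ Bx_i=b_i,\ x_i\in[0,U]^n\},\qquad X(x_0,\dots,x_q)=Kx_0+\sum_{i=1}^q\alpha_ix_i .$$

We claim that

$$Q(b)\cap[0,K]^n\ \subseteq\ X(\hat Q)\ \subseteq\ Q(b). \tag{9}$$

The second inclusion is clear. For the first, write $x=\bar x+z$, where $\bar x$ is a convex combination of vertices of $Q(b)$, $Bz=0$ and $z\ge0$. Then $\bar x=\sum\alpha_ix_i$ for suitable $x_i\in Q(b_i)\cap[0,U]^n$. Since $z\le x$, we can take $x_0=z/K$.

The polytope $\hat Q$ has an explicit description of length polynomial in $n$, $k$ and $\log\Delta$. Any polynomial-time linear programming algorithm tests its emptiness and serves as its pricing oracle. If it is empty, $\mathcal P^*$ is infeasible by (9). Otherwise apply Theorem 6.4 or 6.5 to

$$\text{Maximize } c^TX(\hat x)\ \text{ subject to } AX(\hat x)=a,\ \hat x\in\hat Q. \tag{10}$$

This problem still has $m$ linking constraints. By (9), it is feasible exactly when $\mathcal P^*$ is.

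By Farkas's lemma, $\mathcal D^*$ is feasible exactly when

$$\max\{c^Tx:\ Ax=0,\ Bx=0,\ x\in[0,1]^n\}=0 .$$

This is decided by one more application of the same theorem.

Suppose both programs are feasible. Then $\mathcal P^*$ has a basic optimal solution $x^*$ with $\|x^*\|_\infty<K$. By (9), the image under $X$ of an optimal solution of (10) solves $\mathcal P^*$.

Let $w^*$ be the multiplier found for (10). Then $x^*$ maximizes $(c-A^Tw^*)^Tx$ over $X(\hat Q)$. That set contains a neighborhood of $x^*$ in $Q(b)$, so $x^*$ also maximizes this function over $Q(b)$. Tardos's algorithm [22] solves a linear program with matrix $B$, and its dual, in a number of operations polynomial in $n$, $k$ and $\log\Delta$. Applied with the objective $c-A^Tw^*$, it gives $y^*$ such that $(w^*,y^*)$ solves $\mathcal D^*$. ∎

**Corollary 7.2.** *If the data are integer, $\log\Delta=n^{O(1)}$ and $m=O(\log n/\log\log n)$, then $\mathcal P^*$ and $\mathcal D^*$ can be solved in deterministic strongly polynomial time.*

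Inequality constraints are covered by slack variables. Read as a statement about $\mathcal D^*$, Theorem 7.1 covers linear programs whose matrix has small entries after $m$ arbitrary columns are deleted.

## 8. Limitations and Open Problems.

The algorithms are conceptual. The polynomial has a large degree, because the ellipsoid method and simultaneous Diophantine approximation run inside two nested recursions. Each master problem of the deterministic version may receive a number of columns exponential in $m$.

The case $k=0$ of Theorem 7.1 is a general linear program with $m$ equations. A bound polynomial in $m$ as well would therefore give a strongly polynomial algorithm for all of linear programming. A more modest goal is a polynomial reduction of $\mathcal P(Q)$ to explicit linear programs in $m+1$ variables. Theorem 6.5 gives only a randomized quasi-polynomial one.

We do not know whether an exponent independent of $m$ is possible when $m$ arbitrary rows and $m$ arbitrary columns are present together. Our proof does not cover this case. With arbitrary columns in the block, the ratio $\Gamma$ in (6) is no longer bounded in terms of the combinatorial data.
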